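\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathit{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Metric-Fair Learning for Every Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
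Individual fairness, due to Dwork {\em et al.} [ITCS 2012], asks that similar people receive similar predictions. Rothblum and Yona [ICML 2018] showed that learning under this requirement can be intractable, and relaxed it to hold approximately for most pairs. The relaxation promises nothing to any particular person. Their efficient algorithms cover linear and logistic predictors, the latter in time exponential in the inverse margin.

We show that an efficient learner can protect every individual. Call a predictor {\em universally metric-fair} if each person in the domain is treated fairly, with no additive slack, relative to all but an $\alpha$ fraction of the population. For every hypothesis class, we give a polynomial-time reduction from universally metric-fair learning under arbitrary metrics to ordinary agnostic learning. The number of labels depends on neither $\alpha$ nor the metric. For linearly separable data we obtain a polynomial-time learner that needs no margin and competes with all fair predictors, answering a question of Rothblum and Yona. For logistic predictors with arbitrary labels, we give a tradeoff between time and samples and a nearly matching statistical query lower bound.
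\end{abstract}

\section{Introduction}

A person who is denied a loan may ask whether comparable applicants fared better. Dwork {\em et al.} \cite{DHPRZ12} turned this question into a definition. Given a similarity metric $d$, a predictor $h$ is {\em perfectly metric-fair} if $|h(x)-h(x')|\le d(x,x')$ for all individuals $x,x'$. The definition is attractive because, unlike parity between groups, it makes a promise to each person.

Rothblum and Yona \cite{RY18} asked whether a predictor learned from a sample can keep this promise. They found that perfect fairness on a sample need not extend to the population and that, if one-way functions exist, perfectly fair learning can be intractable. They therefore proposed {\em approximate} metric-fairness, under which a random pair violates its constraint by more than $\gamma$ with probability at most $\alpha$. They gave probably approximately correct and fair (PACF) learners for linear predictors and for $L$-Lipschitz logistic predictors.

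Their work identifies two limitations. The first concerns the guarantee: an approximately fair predictor can treat any given person, or any small group, arbitrarily badly. The second concerns the algorithms: the logistic learner needs time and samples exponential in $L$, which plays the role of the inverse margin. They ask whether fair learning can be efficient and accurate when the margin is small.

\subsection{This Work: Fair Learning for Every Individual}

Between ``all pairs'' and ``most pairs'' there is a third option: one member of the pair is arbitrary and the other is random. This is what the rejected applicant is asking about. We show that it can be achieved efficiently whenever agnostic learning is efficient.

\paragraph{Problem setting.} We use the model of \cite{RY18}. The learner can evaluate a metric $d$ on a domain $\X$, and it draws examples from a distribution $\D$ over $\X\times\{\pm1\}$. It outputs a predictor $h:\X\to[0,1]$, where $h(x)$ is the probability of assigning the label $1$. We write $\err(h)$ for the probability that the assigned label is wrong. The $\ell_1$ fairness loss of \cite{RY18} is
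\[
V(h)=\E_{x,x'\sim\D}\big(|h(x)-h(x')|-d(x,x')\big)_+ ,\qquad\text{where } u_+=\max(u,0).
\]

\paragraph{Universal metric-fairness.} Our fairness notion is the following.

\begin{definition}\label{def:universal}
A predictor $h$ is {\em $\alpha$-universally metric-fair (MF)} with respect to $d$ and $\D$ if
\[
\text{for every } x\in\X:\qquad \Pr_{x'\sim\D}\big[\,|h(x)-h(x')|>d(x,x')\,\big]\le\alpha .
\]
\end{definition}

The individual $x$ may lie outside the support of $\D$, and may be chosen by an unbounded adversary who has seen $h$. There is no slack $\gamma$.

\paragraph{Organization.} Sections \ref{sec:i-gen} through \ref{sec:i-hard} describe our results, and Section \ref{sec:related} discusses related work. Sections \ref{sec:defs} through \ref{sec:hard} contain the formal details. Section \ref{sec:concl} lists open questions.

\subsection{Generalization}\label{sec:i-gen}

No test on a training set can certify universal fairness of an arbitrary predictor, since it may mistreat one unseen person. Instead, we use a sample to {\em repair} the predictor. Theorem \ref{thm:filter} converts any predictor $b$ into an $\alpha$-universally MF predictor, using $O(\log|\X|/\alpha)$ unlabeled examples. The predictions move by at most $8V(b)/\alpha$ on average. Neither bound involves the complexity of $b$.

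\paragraph{Technical overview.} Each sampled person $z$ proposes the ceiling $b(z)+d(x,z)$ for the prediction on $x$. We cap $b(x)$ at a low quantile of these ceilings. This quantile is a Lipschitz function of $x$, so people whose predictions were capped cannot be too far below anyone. Among the others, few are too far below $x$, by the choice of the quantile. A second pass imposes floors in the same way. The triangle inequality ensures that it does not undo the first.

\subsection{Efficient Fair Learning}

Our main result is a reduction that applies to every class and every metric.

\begin{theorem}[Main]\label{thm:main}
Let $\X$ be finite and let $\A$ be a possibly improper agnostic learner for a class $\H$. There is an algorithm that, for every metric $d$, distribution $\D$ and $\alpha,\epsilon,\delta\in(0,1)$, outputs with probability at least $1-\delta$ a predictor $h$ satisfying:
\begin{enumerate}
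\item {\bf Fairness:} $h$ is $\alpha$-universally MF.
\item {\bf Accuracy:} $\err(h)\le \err(g)+8V(g)/\alpha+\epsilon$ for every $g\in\conv(\H)$. In particular, $h$ is within $\epsilon$ of every perfectly fair predictor in $\H$.
\end{enumerate}
The algorithm calls $\A$ $O(1/\epsilon^2)$ times with excess error $\epsilon/7$, and uses $O(\epsilon^{-4}\log\frac{2}{\epsilon\delta})$ further labeled examples. It uses $\poly(\frac1\alpha,\frac1\epsilon,\log|\X|,\log\frac1\delta)$ unlabeled examples. Training and prediction take time polynomial in these quantities and in the running time of $\A$.
\end{theorem}

The converse is immediate, since every predictor is fair when all distinct individuals are at distance $1$. Thus {\em a class is efficiently learnable with universal metric-fairness if and only if it is efficiently agnostically learnable}. The same reduction extends the relaxed PACF guarantee of \cite{RY18} from linear and logistic predictors to every agnostically learnable class (Corollary \ref{cor:pacf}).

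\paragraph{Algorithm overview.} The obstacle in \cite{RY18} is that fairness constraints need not be convex in the parameters of a hypothesis. They are, however, convex in the predictor itself. We therefore optimize over {\em all} functions from $\X$ to $[0,1]$. This class is too large for uniform convergence, but stochastic gradient descent does not need it: a single unlabeled example yields an unbiased subgradient of $V$ that can be evaluated everywhere on $\X$. The remaining unknown is the function $\E[y\mid x]$ in the objective. We replace it by a surrogate, which we correct until it neither undervalues any hypothesis in $\H$ nor overvalues our own solution. Finally, we repair that solution.

\subsubsection{Separable data}

When $\E[y\mid x]$ can be learned, no benchmark class is needed. This answers the question of \cite{RY18} about small margins.

\begin{theorem}\label{thm:margin}
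Let $\X$ be a set of points in the unit ball of $\R^n$ with $N$-bit coordinates. In each case below one can learn, with probability at least $1-\delta$, an $\alpha$-universally MF predictor $h$ with
\[
\err(h)\le\err(g)+8V(g)/\alpha+\epsilon\qquad\text{for {\em every} } g:\X\to[0,1].
\]
\begin{enumerate}
\item If the labels are given by a halfspace, the time is $\poly(n,N,\frac1\alpha,\frac1\epsilon,\log\frac1\delta)$, whatever the margin.
\item If the labels are drawn according to an $L$-Lipschitz logistic predictor, the time is polynomial in the same quantities and $L$.
\end{enumerate}
\end{theorem}

The halfspace itself may be very unfair. The output is nevertheless within $\epsilon$ of the best perfectly fair predictor of any form.

\subsubsection{Logistic predictors with arbitrary labels}

For arbitrary labels, we show that the exponential sample complexity in \cite{RY18} can be traded for time. For every $1\le s\le L$, logistic predictors can be learned fairly from $\exp(\tilde O(s))$ labeled examples in time $\exp(\tilde O(L^2/s))$ (Theorem \ref{thm:tradeoff}). Here $\tilde O$ hides powers of $\log(L/\epsilon)$, and we omit polynomial factors in the other parameters. The bounds of \cite{SSS11,RY18} correspond to the endpoint $s=L$.

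\subsection{Hardness}\label{sec:i-hard}

Theorem \ref{thm:main} cannot be strengthened in several natural directions. Making {\em both} individuals arbitrary is intractable by \cite{RY18}. The factor $1/\alpha$ in the accuracy guarantee is optimal up to a constant (Proposition \ref{prop:tight}). The restriction to binary decisions is also necessary: with three outcomes, universally fair learning is NP-hard even for a class with one hypothesis (Theorem \ref{thm:three}).

For logistic predictors, statistical query algorithms with tolerance $2^{-s}$ need $\exp(\tilde\Omega(L^2/s))$ queries, for $s$ up to about $L$ (Theorem \ref{thm:sq}). Under the usual correspondence between tolerance and sample size, this matches our tradeoff. This bound holds at excess error of order $1/\sqrt s$. We do not determine the best running time when the excess error is constant and samples are unlimited.

\subsection{Further Related Work}\label{sec:related}

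Jung {\em et al.} \cite{JKN21} and Bechavod, Jung and Wu \cite{BJW20} learn under pairwise constraints supplied by people. Their generalization guarantees concern random pairs and depend on the complexity of the class. Kim, Reingold and Rothblum \cite{KRR18} enforce the metric on average over large sets of pairs. These works need much less access to the metric than we do. Hopkins {\em et al.} \cite{HKLM22} give a sample-efficient reduction from agnostic to realizable PACF learning, which enumerates labelings. Petersen {\em et al.} \cite{PMSY21} post-process predictions on a given similarity graph. To our knowledge, no earlier efficient learner protects every unseen individual under an arbitrary metric while retaining competitive accuracy.

Our proofs are elementary and build on several known ideas. The repair is a quantile version of McShane's extension formula \cite{McS34}. It is related to local Lipschitz filters \cite{JR13}, which enforce all constraints at a cost that is exponential in the dimension. Gupta and Kamble \cite{GK21} keep each decision consistent with earlier ones, and Ilvento \cite{Ilv20} uses distances to sampled representatives to approximate a metric. Our optimizer is online gradient descent \cite{Zin03}; stochastic gradients in function space were used for the related dual of optimal transport in \cite{GCPB16}. The surrogate is built by the boosting argument of \cite{TTV09,HKRR18}. Testing it against one's own decisions follows \cite{GHKRW23}, and \cite{HLRY23} uses such surrogates for optimization under group constraints.

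For large-margin learning without fairness, the kernel method of \cite{SSS11} uses $\exp(\tilde O(L))$ time and samples. The proper learner of \cite{DKM19} uses polynomially many samples and $\exp(\tilde O(L^2))$ time. Our tradeoff combines the kernel method with a randomly guessed direction, a device also used in \cite{APS26}. Our lower bound combines the correlation between parity and majority, as in \cite{KKMS08}, with the method of \cite{FPV18} for planted constraint satisfaction.

\section{Metric Fairness Definitions}\label{sec:defs}

\subsection{Preliminaries}

A metric $d:\X^2\to[0,1]$ is symmetric, vanishes on the diagonal and obeys the triangle inequality. Distinct points may be at distance $0$. Arithmetic operations and evaluations of $d$ have unit cost, and a learned predictor may evaluate $d$. We also write $\D$ for the marginal on $\X$.

For functions on $\X$, let $\ip{f}{g}=\E_{x\sim\D}[f(x)g(x)]$, and take the norms $\|f\|_1,\|f\|_2$ with respect to $\D$. For vectors we write $v\cdot x$ and $|v|$. Let $\clip_I$ denote projection onto the interval $I$.

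Put $p^\star(x)=\E[y\mid x]$. The error of a predictor is $\err(h)=\E|h(x)-\frac{1+y}{2}|=\E[\frac{1+y}2]-\ip{p^\star}{h}$. Hence, for any two predictors,
\begin{equation}\label{eq:err}
\err(h)-\err(g)=\ip{p^\star}{g-h}\le\|g-h\|_1 .
\end{equation}
An {\em agnostic learner} for $\H$ receives $\epsilon,\delta$ and examples from any distribution. With probability at least $1-\delta$ it returns a predictor $a$ with $\err(a)\le\inf_{g\in\H}\err(g)+\epsilon$. Its running time also bounds the time to evaluate $a$.

Following \cite{RY18}, $h$ is {\em $(\alpha,\gamma)$-approximately MF} if $\Pr_{x,x'\sim\D}[|h(x)-h(x')|>d(x,x')+\gamma]\le\alpha$. Such a predictor has $V(h)\le\alpha+\gamma$. Conversely, for $\gamma>0$, Markov's inequality shows that $V(h)\le\alpha\gamma$ implies $(\alpha,\gamma)$-approximate fairness.

\subsection{Universal Metric-Fairness: Interpretation}

Averaging over $x$ shows that an $\alpha$-universally MF predictor is $(\alpha,0)$-approximately MF. Universal fairness also constrains worst-case pairs: a large violation is possible only between two people who are {\em both} far from nearly everyone.

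\begin{claim}
Let $h$ be $\alpha$-universally MF, and suppose that $\Pr_{z\sim\D}[d(x',z)\le r]>2\alpha$. Then $|h(x)-h(x')|\le d(x,x')+2r$ for every $x\in\X$.
\end{claim}

\begin{proof}
Some $z$ with $d(x',z)\le r$ satisfies its constraints with both $x$ and $x'$. Thus $|h(x)-h(x')|\le d(x,z)+d(z,x')\le d(x,x')+2r$.
\end{proof}

\section{Generalization to Every Individual}

Let $\X$ be finite and let $b$ be any predictor. Set $k=\lceil \frac{24}{\alpha}\ln\frac{4|\X|}{\delta}\rceil$ and $j=\lceil\alpha k/4\rceil$. Draw $z_1,\dots,z_k$ and $z'_1,\dots,z'_k$ independently from $\D$, and define
\begin{align*}
U(x)&=\text{the $j$-th smallest of } b(z_i)+d(x,z_i), & b'(x)&=\min\{b(x),U(x)\},\\
W(x)&=\text{the $j$-th largest of } b'(z'_i)-d(x,z'_i), & h(x)&=\max\{b'(x),W(x)\}.
\end{align*}
We call $h$ the {\em repair} of $b$. It takes values in $[0,1]$, because $U\ge0$ and $W\le1$. Once the values on the sample are stored, computing $h(x)$ takes one evaluation of $b$ and $2k$ evaluations of $d$.

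\begin{theorem}\label{thm:filter}
With probability at least $1-\delta$, the repair $h$ is $\alpha$-universally MF and $\|h-b\|_1\le 8V(b)/\alpha$.
\end{theorem}

We first record a fact about order statistics, which allows for ties.

\begin{claim}\label{cl:quantile}
Let $Q$ be the $j$-th smallest of $k$ independent copies of a real random variable $Y$. With probability at least $1-2e^{-\alpha k/24}$ over $Q$,
\[
\Pr_Y[Y<Q]\le\alpha/2\qquad\text{and}\qquad\Pr_Y[Y\le Q]\ge\alpha/8 .
\]
\end{claim}

\begin{proof}
Let $q_t$ be the least number with $\Pr[Y\le q_t]\ge t$, so that $\Pr[Y<q_t]\le t$. It suffices to show that $q_{\alpha/8}\le Q\le q_{\alpha/2}$. If $Q>q_{\alpha/2}$, then fewer than $\alpha k/4$ copies are at most $q_{\alpha/2}$, while the expected number is at least $\alpha k/2$. If $Q<q_{\alpha/8}$, then at least $\alpha k/4$ copies are below $q_{\alpha/8}$, while the expected number is at most $\alpha k/8$. By Chernoff bounds these events have probability at most $e^{-\alpha k/16}$ and $e^{-\alpha k/24}$.
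\end{proof}

\begin{proofof}{Theorem \ref{thm:filter}}
For each $x$, apply Claim \ref{cl:quantile} to $Y=b(z)+d(x,z)$ with $z\sim\D$. Then condition on the first sample and apply it to $Y=d(x,z)-b'(z)$. By a union bound, with probability at least $1-\delta$, every $x\in\X$ satisfies
\begin{align}
\Pr_z[b(z)+d(x,z)<U(x)]&\le\alpha/2, & \Pr_z[b(z)+d(x,z)\le U(x)]&\ge\alpha/8,\label{eq:U}\\
\Pr_z[b'(z)-d(x,z)>W(x)]&\le\alpha/2, & \Pr_z[b'(z)-d(x,z)\ge W(x)]&\ge\alpha/8.\label{eq:W}
\end{align}
Assume this from now on.

Moving from $x$ to $z$ changes each number in the definitions of $U$ and $W$ by at most $d(x,z)$. Hence $U$ and $W$ are $1$-Lipschitz. This gives two implications, valid for all $x,z\in\X$:
\begin{align}
b'(x)>b'(z)+d(x,z)\quad&\Longrightarrow\quad b'(z)=b(z),\label{eq:imp1}\\
h(x)>h(z)+d(x,z)\quad&\Longrightarrow\quad h(x)=b'(x).\label{eq:imp2}
\end{align}
Indeed, if $b'(z)=U(z)$ then $b'(x)\le U(x)\le b'(z)+d(x,z)$. Likewise, if $h(x)=W(x)$ then $h(z)\ge W(z)\ge h(x)-d(x,z)$.

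\paragraph{Fairness.} Fix any $x$. Suppose first that $h(x)>h(z)+d(x,z)$. By \eqref{eq:imp2} and $h\ge b'$, we have $b'(x)>b'(z)+d(x,z)$. Then \eqref{eq:imp1} gives
\[
b(z)+d(x,z)<b'(x)\le U(x).
\]
By \eqref{eq:U}, such $z$ have mass at most $\alpha/2$.

Suppose next that $h(z)>h(x)+d(x,z)$. Applying \eqref{eq:imp2} with the roles exchanged gives $h(z)=b'(z)$, and so
\[
b'(z)-d(x,z)>h(x)\ge W(x).
\]
By \eqref{eq:W}, such $z$ also have mass at most $\alpha/2$.

\paragraph{Distance.} The second inequality in \eqref{eq:U} gives, for every $x$,
\[
\tfrac{\alpha}{8}\,\big(b(x)-U(x)\big)_+\le\E_z\big(b(x)-b(z)-d(x,z)\big)_+ .
\]
By symmetry, the right side averages to $V(b)/2$ over $x\sim\D$. Thus $\|b-b'\|_1\le4V(b)/\alpha$. In the same way, \eqref{eq:W} gives $\|h-b'\|_1\le4V(b')/\alpha$. Finally, \eqref{eq:imp1} and $b'\le b$ imply
\[
\big(b'(x)-b'(z)-d(x,z)\big)_+\le\big(b(x)-b(z)-d(x,z)\big)_+
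\]
for all $x,z$. Hence $V(b')\le V(b)$, and the theorem follows.
\end{proofof}

\section{From Agnostic Learning to Fair Learning}

By Theorem \ref{thm:filter}, it remains to find $b$ with small $\err(b)+8V(b)/\alpha$. We treat a slightly more general penalty. Fix $\lambda\ge1$ and $\tau\ge0$, and write
\[
P(h)=\lambda\,(V(h)-\tau)_+ .
\]
This is a convex function of $h$. The two lemmas of this section do not require $\X$ to be finite.

\subsection{Optimizing over All Predictors}

\begin{lemma}\label{lem:solver}
Given $\beta,\delta\in(0,1)$ and the ability to evaluate $p:\X\to[-1,1]$, one can find a predictor $b$ such that, with probability at least $1-\delta$,
\[
P(b)-\ip pb\le P(g)-\ip pg+\beta\qquad\text{for every } g:\X\to[0,1].
\]
The time and the number of unlabeled examples are $\poly(\lambda,\frac1\beta,\log\frac1\delta)$, and no labels are used. The value $b(x)$ can be computed from $x$ and $p(x)$ within the same time bound.
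\end{lemma}

\begin{proofof}{Lemma \ref{lem:solver}}
Let $M=1+2\lambda$, $T=\lceil64M^2\beta^{-2}\ln(2/\delta)\rceil$ and $\eta=1/(2M\sqrt T)$. Start with $h_1\equiv1/2$. Given $h_t$, define
\[
s_t(x,z)=\begin{cases}\mathrm{sign}(h_t(x)-h_t(z))&\text{if }|h_t(x)-h_t(z)|>d(x,z),\\0&\text{otherwise.}\end{cases}
\]
For $t=1,\dots,T$:
\begin{enumerate}
\item Estimate $V(h_t)$ within $\beta/(4\lambda)$ from fresh pairs, with failure probability $\delta/(2T)$. Set $\iota_t=1$ if the estimate exceeds $\tau$, and $\iota_t=0$ otherwise.
\item Draw a fresh $z_t\sim\D$, and define
\[
G_t(x)=2\lambda\iota_t\,s_t(x,z_t)-p(x),\qquad h_{t+1}(x)=\clip_{[0,1]}\big(h_t(x)-\eta G_t(x)\big).
\]
\end{enumerate}
Output $b=\frac1T\sum_{t=1}^Th_t$. We store the triples $(z_t,h_t(z_t),\iota_t)$. From these and $p(x)$, the values $h_1(x),h_2(x),\dots$ can be computed in order, with one evaluation of $d$ each. Together with Hoeffding's inequality for the estimates, this gives the resource bounds.

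Let $F(h)=P(h)-\ip ph$. Before running the algorithm, fix a predictor $g$ with $F(g)\le\inf F+\beta/4$. It suffices to show $F(b)\le F(g)+3\beta/4$.

The number $s_t(x,z)$ is a subgradient of $u\mapsto(|u|-d(x,z))_+$ at $u=h_t(x)-h_t(z)$. Also $s_t(x,z)=-s_t(z,x)$. Writing $\bar s_t(x)=\E_z s_t(x,z)$, we obtain
\[
V(h_t)-V(g)\le\E_{x,z}\Big[s_t(x,z)\big((h_t-g)(x)-(h_t-g)(z)\big)\Big]=2\ip{\bar s_t}{h_t-g}.
\]
If the $t$-th estimate is accurate, then $P(h_t)\le\lambda\iota_t(V(h_t)-\tau)+\beta/4$. In any case $P(g)\ge\lambda\iota_t(V(g)-\tau)$. So, with $\bar G_t=2\lambda\iota_t\bar s_t-p$,
\begin{equation}\label{eq:lin}
F(h_t)-F(g)\le\ip{\bar G_t}{h_t-g}+\beta/4 .
\end{equation}

Clipping does not increase the distance to $g(x)$, and $|G_t|\le M$. Therefore
\[
\|h_{t+1}-g\|_2^2\le\|h_t-g\|_2^2-2\eta\ip{G_t}{h_t-g}+\eta^2M^2 .
\]
Summing over $t$ and using $\|h_1-g\|_2^2\le1/4$ gives $\sum_t\ip{G_t}{h_t-g}\le M\sqrt T/2$.

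Conditioned on everything that precedes the draw of $z_t$, the mean of $G_t$ is $\bar G_t$. Hence the numbers $\ip{\bar G_t-G_t}{h_t-g}$ are martingale differences, each bounded by $2M$ in absolute value. By Azuma's inequality, their sum is at most $2M\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Convexity of $F$ and \eqref{eq:lin} now give, with probability at least $1-\delta$,
\[
F(b)-F(g)\le\frac\beta4+\frac{M}{2\sqrt T}+2M\sqrt{\frac{2\ln(2/\delta)}{T}}\le\frac{3\beta}4 .\qedhere
\]
\end{proofof}

\subsection{Learning the Objective}

\begin{lemma}\label{lem:boost}
Given an agnostic learner $\A$ for $\H$ and $\epsilon,\delta\in(0,1)$, one can find a predictor $b$ such that, with probability at least $1-\delta$, we have $P(b)\le2$ and
\[
\err(b)+P(b)\le\err(g)+P(g)+\epsilon\qquad\text{for every } g\in\conv(\H).
\]
The calls to $\A$ and the labeled examples are as in Theorem \ref{thm:main}. The number of unlabeled examples is $\poly(\lambda,\frac1\epsilon,\log\frac1\delta)$. Training and prediction take time polynomial in these quantities and in the running time of $\A$.
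\end{lemma}

\begin{proofof}{Lemma \ref{lem:boost}}
Let $\beta=\epsilon/7$. We maintain a surrogate $p:\X\to[-1,1]$, initially $0$, and write $r=p^\star-p$. Repeat the following for at most $R=\lfloor1/(4\beta^2)\rfloor+1$ rounds.
\begin{enumerate}
\item Apply Lemma \ref{lem:solver} to $p$, obtaining $b$.
\item Run $\A$ with excess error $\beta$ on fresh examples, replacing each label $y$ by a random sign of mean $(y-p(x))/2$. Let $a$ be its output.
\item For $f=2a-1$ and for $f=1-2b$, estimate $\ip rf=\E[(y-p(x))f(x)]$ within $\beta$ from fresh labeled examples.
\item If the estimate for some $f$ exceeds $3\beta$, replace $p$ by $\clip_{[-1,1]}(p+2\beta f)$. Otherwise stop and output $b$.
\end{enumerate}
Allow each of the first three steps failure probability $\delta/(3R)$, and assume that none fails.

\paragraph{Termination.} When we update, $\ip rf>2\beta$ and $|f|\le1$. Clipping can only bring $p$ closer to $p^\star$. So $\|r\|_2^2$ decreases by at least $4\beta\ip rf-4\beta^2>4\beta^2$. It is initially at most $1$, so the algorithm stops within $R$ rounds.

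\paragraph{Accuracy.} Consider the last round. The relabeled examples have conditional mean $r/2$. By \eqref{eq:err} for their distribution, $\ip{r/2}{g-a}\le\beta$ for all $g\in\H$, and hence for all $g\in\conv(\H)$. Both tested correlations are at most $4\beta$, and their average is $\ip r{a-b}$. Thus
\[
\ip r{g-b}=\ip r{g-a}+\ip r{a-b}\le6\beta .
\]
By \eqref{eq:err} and Lemma \ref{lem:solver},
\[
\err(b)-\err(g)=\ip p{g-b}+\ip r{g-b}\le P(g)-P(b)+7\beta .
\]
Comparing with the zero predictor in Lemma \ref{lem:solver} gives $P(b)\le\ip pb+\beta\le2$.

\paragraph{Resources.} Each estimate in step 3 uses $O(\beta^{-2}\log(R/\delta))$ labels. The next value of $p(x)$ is computed from its current value and one of $a(x),b(x)$, and $b(x)$ needs $p$ only at $x$. So evaluation time grows additively with the number of rounds.
\end{proofof}

\subsection{The Reduction and Its Consequences}

\begin{proofof}{Theorem \ref{thm:main}}
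Apply Lemma \ref{lem:boost} with $\lambda=8/\alpha$ and $\tau=0$, and let $h$ be the repair of the resulting $b$. Give each stage failure probability $\delta/2$. Theorem \ref{thm:filter} gives fairness. Together with \eqref{eq:err}, it also gives, for every $g\in\conv(\H)$,
\[
\err(h)\le\err(b)+8V(b)/\alpha\le\err(g)+8V(g)/\alpha+\epsilon .\qedhere
\]
\end{proofof}

The reduction never changes the marginal on $\X$, so it also applies to distribution-specific agnostic learners. Another choice of parameters yields the guarantee that \cite{RY18} prove for linear and logistic predictors.

\begin{corollary}\label{cor:pacf}
Let $\H$ be efficiently agnostically learnable over any domain, and let $\alpha,\gamma,\epsilon,\epsilon_\alpha\in(0,1)$. One can efficiently learn an $(\alpha,\gamma)$-approximately MF predictor that, for every $\sigma\ge0$, has error at most $\epsilon$ above that of every $(\alpha\gamma-\sigma-\epsilon_\alpha,\sigma)$-approximately MF predictor in $\H$.
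\end{corollary}

\begin{proof}
Let $e=\min\{\epsilon_\alpha,\alpha\gamma\}$, and apply Lemma \ref{lem:boost} with $\tau=\alpha\gamma-e$ and $\lambda=2/e$. Since $P(b)\le2$, we have $V(b)\le\alpha\gamma$, which gives fairness. Every competitor $g$ has $V(g)\le\tau$, so $P(g)=0$.
\end{proof}

A person may also wish to be compared with a minority that is too rare to matter under $\D$. It is enough that the learner can sample from that minority.

\begin{corollary}
Let $\X$ be finite and let $\H$ be efficiently agnostically learnable. Given also unlabeled examples from distributions $\D_1,\dots,\D_J$, one can efficiently learn a predictor that is $\alpha$-universally MF with respect to each of $\D,\D_1,\dots,\D_J$. Its error under $\D$ is at most $\epsilon$ above that of every perfectly fair predictor in $\H$.
\end{corollary}

\begin{proof}
Give the examples from each $\D_i$ uniformly random labels. Apply Theorem \ref{thm:main} to the mixture $\frac12\D+\frac1{2J}\sum_i\D_i$, with parameters $\alpha/(2J)$ and $\epsilon/2$. Every component has weight at least $1/(2J)$, and the error of any $h$ under the mixture is $\err(h)/2+1/4$.
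\end{proof}

\section{Efficient Fair Learning of Linear and Logistic Predictors}

\subsection{Setting}

In this section $\X$ lies in the unit ball of $\R^n$. Let $\phi(t)=1/(1+e^{-4t})$. The class of logistic predictors from \cite{RY18} is
\[
H_{\phi,L}=\{x\mapsto\phi(v\cdot x):|v|\le L\}.
\]
We use the following standard Rademacher bound \cite{BM02}. Consider linear functions of norm at most $B_1$ on feature vectors of norm at most $B_2$ in a Hilbert space, with $B_1B_2\ge1$. Take a loss that is $O(1)$-Lipschitz in the prediction and is $O(1)$ at prediction $0$. Then $O(B_1^2B_2^2\epsilon^{-2}\log(2/\delta))$ examples estimate the losses of all these functions within $\epsilon$, with probability at least $1-\delta$.

\subsection{Separable Data and Logistic Labels}

\begin{proofof}{Theorem \ref{thm:margin}}
Suppose that we have $p:\X\to[-1,1]$ with $\|p-p^\star\|_1\le\epsilon/2$. Apply Lemma \ref{lem:solver} with $\lambda=8/\alpha$, $\tau=0$ and $\beta=\epsilon/2$. For every predictor $g$,
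\[
\err(b)-\err(g)\le\ip p{g-b}+\epsilon/2\le P(g)-P(b)+\epsilon .
\]
By Theorem \ref{thm:filter}, the repair of $b$ has the required properties. Note that $\log|\X|=O(nN)$. It remains to find $p$.

In the first case, use linear programming to find a halfspace $p:\X\to\{\pm1\}$ consistent with $\poly(n,\frac1\epsilon,\log\frac1\delta)$ examples. By the VC bound \cite{BEHW89} it errs with probability at most $\epsilon/4$, so $\|p-p^\star\|_1\le\epsilon/2$.

In the second case, minimize the empirical value of the convex loss $-\ln\phi(y\,v\cdot x)$ over $|v|\le L$. By the Rademacher bound, in polynomial time we obtain $v$ with excess loss at most $\epsilon^2/8$. Put $p(x)=2\phi(v\cdot x)-1$. The excess loss is the expected relative entropy between the true and predicted label distributions. By Pinsker's inequality it is at least $\|p-p^\star\|_2^2/2$, so again $\|p-p^\star\|_1\le\epsilon/2$.

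Giving each of the three stages failure probability $\delta/3$ completes the proof.
\end{proofof}

\subsection{Arbitrary Labels}

\begin{theorem}\label{thm:tradeoff}
Let $L\ge2$, $\epsilon\le1/2$, $\kappa=\ln(L/\epsilon)$ and $1\le s\le L$. The class $H_{\phi,L}$ is agnostically learnable from $\exp(O(s\kappa^2))\log\frac2\delta$ examples in time $\exp(O(L^2\kappa^2/s))\cdot\poly(n,\log\frac1\delta)$.

For finite $\X$, the guarantees of Theorem \ref{thm:main} therefore hold with the same bounds on labels and time, except for a factor $\poly(\frac1\alpha,\log|\X|)$ in the time.
\end{theorem}

\begin{proofof}{Theorem \ref{thm:tradeoff}}
We cut space into slabs along a random direction and fit a polynomial in each slab. Set
\[
D=\Big\lceil7s\ln\frac{96s}\epsilon\Big\rceil,\qquad B=2\sqrt{7L}\,(D+1)(6L)^D,\qquad B'=B\sqrt{D+1},
\]
and let $\zeta=\epsilon/(16B')$ and $\sigma^2=s^2/(2\ln(4/\zeta))$. For $u\in\R^n$ define the kernel
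\[
K_u(x,x')=\mathbf 1\big[\lfloor u\cdot x/s\rfloor=\lfloor u\cdot x'/s\rfloor\big]\cdot\sum_{l=0}^D(x\cdot x')^l .
\]
Let $\mathcal F_u$ be the ball of radius $B$ in its reproducing kernel Hilbert space. Since $K_u(x,x)\le D+1$, every function in $\mathcal F_u$ is bounded by $B'$.

The learner draws $R=\lceil4e^{L^2/\sigma^2}\ln(2/\delta)\rceil$ vectors $u$ from $N(0,\sigma^2I)$, and one sample of size $m=O(B'^2\epsilon^{-2}\log(R/\delta))$. Over the union of the $R$ balls $\mathcal F_u$, it minimizes the empirical loss $|f(x)-\frac{1+y}2|$ within $\epsilon/4$. It returns the minimizer clipped to $[0,1]$. This requires solving $R$ convex programs of size $\poly(m)$. The resource bounds follow from $\ln B'=O(s\kappa^2)$, $L^2/\sigma^2=O(L^2\kappa^2/s)$ and $s\le L^2/s$.

Fix an optimal $g(x)=\phi(v\cdot x)$. Call $u$ {\em good} if $\Pr_{x\sim\D}[|(u-v)\cdot x|>s]\le\zeta$.

\begin{claim}
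With probability at least $1-\delta/2$, one of the $R$ vectors is good.
\end{claim}

\begin{proof}
If $u\sim N(v,\sigma^2I)$, then each fixed $x$ has $|(u-v)\cdot x|>s$ with probability at most $2e^{-s^2/(2\sigma^2)}=\zeta/2$. So $u$ is good with probability at least $1/2$. The likelihood ratio of $N(v,\sigma^2I)$ to $N(0,\sigma^2I)$ has second moment $e^{|v|^2/\sigma^2}$ under the latter. By Cauchy--Schwarz, $u\sim N(0,\sigma^2I)$ is good with probability at least $e^{-L^2/\sigma^2}/4$.
\end{proof}

\begin{claim}
If $u$ is good, then some $f\in\mathcal F_u$ has $\|f-g\|_1\le\epsilon/4$.
\end{claim}

\begin{proof}
On the strip $|\mathrm{Im}\,t|\le\pi/8$ we have $\mathrm{Re}\,e^{-4t}\ge0$, so $\phi$ is analytic and $|\phi|\le1$ there. Let $\rho=1+1/(6s)$. The Bernstein ellipse with parameter $\rho$ has imaginary parts at most $\rho-1$ in absolute value. Thus, for real $c$, the function $z\mapsto\phi(c+2sz)$ is analytic and bounded by $1$ on this ellipse. Its $l$-th Chebyshev coefficient is therefore at most $2\rho^{-l}$ in absolute value \cite[Theorem 8.1]{Tre13}. Truncating at degree $D$ gives a polynomial $Q_c(t)=\sum_{l\le D}q_lt^l$ with
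\[
|Q_c(t)-\phi(t)|\le12s\rho^{-D}\le\epsilon/8\qquad\text{whenever }|t-c|\le2s .
\]

The coefficients of the $l$-th Chebyshev polynomial have absolute sum at most $3^l$. If $|c|\le3L$, then $(L+|c|)/(2s)\le2L$, and hence $\sum_l|q_l|L^l\le2(D+1)(6L)^D$. This sum bounds the norm of $x\mapsto Q_c(v\cdot x)$ for the kernel $\sum_l(x\cdot x')^l$.

On the slab $\lfloor u\cdot x/s\rfloor=i$, put $f(x)=Q_{is}(v\cdot x)$ if $|is|\le3L$, and $f(x)=0$ otherwise. At most $7L$ slabs are used, so $f\in\mathcal F_u$. If $x$ lies in slab $i$ and $|(u-v)\cdot x|\le s$, then $|v\cdot x-is|\le2s$ and $|is|\le3L$. For such $x$ we get $|f(x)-g(x)|\le\epsilon/8$. All other points together contribute at most $\zeta(B'+1)\le\epsilon/8$.
\end{proof}

By the Rademacher bound and a union bound, with probability at least $1-\delta/2$ all empirical losses in all $R$ balls are accurate within $\epsilon/4$. Approximation, optimization and two uses of this estimate each cost $\epsilon/4$, and clipping does not increase the loss. So the output has error at most $\err(g)+\epsilon$. The last sentence of the theorem follows from Theorem \ref{thm:main}.
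\end{proofof}

\section{Limits of Universally Metric-Fair Learning}\label{sec:hard}

We begin with the accuracy guarantee.

\begin{proposition}\label{prop:tight}
For every $\alpha\in(0,1/4]$ there are $d$, $\D$ and a predictor $g$ with $\err(g)=0$ and $V(g)\le2\alpha$, such that every $\alpha$-universally MF predictor has error $1/2$.
\end{proposition}

\begin{proof}
Let $J=\lceil1/(2\alpha)\rceil-1$, so that $\alpha<1/(2J)\le2\alpha$. As in \cite{RY18}, take $J$ pairs of individuals, where the two members of a pair have opposite labels and are at distance $0$. All other distances are $1$, and $\D$ is uniform. The predictor $g$ that follows the labels has $V(g)=1/(2J)$. Each individual has mass greater than $\alpha$, so an $\alpha$-universally MF predictor is constant on each pair.
\end{proof}

Our repair uses the order on $[0,1]$, and this is essential. With more than two outcomes, $h(x)$ is a distribution over outcomes, and $|h(x)-h(x')|$ is replaced by total variation distance, as in \cite{DHPRZ12}.

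\begin{theorem}\label{thm:three}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With three outcomes, there is a class with a single hypothesis for which no polynomial-time learner achieves the following for all efficiently computable metrics: with probability at least $2/3$, its output is $\frac14$-universally MF and has error at most $\frac1{10}$ above that of every perfectly fair hypothesis in the class.
\end{theorem}

\begin{proof}
Let $\X=\{a_1,a_2,a_3\}\cup\{0,1\}^n$. Let $\D$ be uniform on the $a_i$, with $a_i$ labeled $i$. The single hypothesis $g$ labels these points correctly and outputs $1$ elsewhere. Given a Boolean formula $\psi$, set $d(x,a_i)=1/2$ for all $i$ and all satisfying assignments $x$. All other distances between distinct points are $1$. This is a metric.

If $\psi$ is unsatisfiable, then $g$ is perfectly fair, so the output $h$ must have error at most $1/10$. If $x$ satisfies $\psi$, then universal fairness at $x$ requires $h(a_i)_i\le h(x)_i+1/2$ for each $i$, because $a_i$ has mass $1/3$. Summing over $i$ shows that $h$ has error at least $1/6$. Evaluating $h$ on $a_1,a_2,a_3$ thus decides satisfiability.
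\end{proof}

Finally, we turn to the dependence on $L$. A {\em statistical query} of tolerance $\theta$ \cite{Kea98} specifies a function $\psi(x,y)\in[-1,1]$ and receives its expectation up to an adversarial error of at most $\theta$. The following bound is for agnostic learning. It therefore applies to fair learning under the metric in which all distinct points are at distance $1$.

\begin{theorem}\label{thm:sq}
Let $k\ge5$ be odd, let $n=\lfloor L^2/(k\ln^2k)\rfloor$, and let $2k\le q\le n/16$. Suppose that an algorithm agnostically learns $H_{\phi,L}$ in $\R^n$ to excess error $1/(12\sqrt k)$ with probability at least $2/3$, using statistical queries of tolerance $\theta=(4q/n)^{k/2}$. Then it makes at least $2^{q-1}$ queries.
\end{theorem}

For $k\le L/(6\ln L)$ we may take $q=n/16$. This gives tolerance $2^{-k}$ and $\exp(\Omega(L^2/(k\ln^2k)))$ queries, as stated in the introduction. Taking $k$ constant and $q=n^{1-\nu}$ gives another consequence. For all constants $C>0$ and $\nu\in(0,1)$, there is a constant excess error at which tolerance $L^{-C}$ forces $\exp(\Omega(L^{2-2\nu}))$ queries.

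\begin{proofof}{Theorem \ref{thm:sq}}
Let $x=k^{-1/2}\sum_{i\in I}\xi_ie_i$, where $I$ is a uniform $k$-subset of $[n]$ and the $\xi_i$ are uniform signs. The correlation between parity and majority on $k$ bits has absolute value
\[
2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}}
\]
(see \cite[Section 5.3]{OD14}). Let $\omega$ be its sign. For $w\in\{\pm1\}^n$, label $x$ by $\chi_w(x)=\omega\prod_{i\in I}\xi_iw_i$.

Let $g(x)=\phi(\sqrt k\,(\ln k)\,w\cdot x)$, which belongs to $H_{\phi,L}$. Since $\sqrt k\,w\cdot x$ is an odd integer, $2g-1$ is within $2k^{-4}$ of the majority of the bits $\xi_iw_i$. Hence $\ip{\chi_w}{2g-1}\ge1/(3\sqrt k)$. By \eqref{eq:err}, a successful output $h$ must satisfy
\begin{equation}\label{eq:success}
\ip{\chi_w}{2h-1}\ge\frac1{6\sqrt k}>2^{-k}\ge\theta .
\end{equation}

Fix any $f$ with $|f|\le1$, and let $F(w)=\ip{\chi_w}f$. This is a multilinear polynomial in $w$, homogeneous of degree $k$, whose coefficients have absolute value at most $\binom nk^{-1}$. For uniform $w$ we therefore have $\E F^2\le\binom nk^{-1}\le(k/n)^k$. Hypercontractivity \cite[Theorem 9.21]{OD14} states that $(\E|F|^r)^{1/r}\le(r-1)^{k/2}(\E F^2)^{1/2}$ for $r\ge2$. With $r=q/k$, the right side is at most $(q/n)^{k/2}=2^{-k}\theta$. By Markov's inequality,
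\begin{equation}\label{eq:tail}
\Pr_w[|F(w)|>\theta]\le2^{-q}.
\end{equation}

Fix the coins of an algorithm that makes at most $Q$ queries. Write each query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$, and answer it by $\E\psi_0$. This determines the queries and an output $h$ independently of $w$. Apply \eqref{eq:tail} to each $\psi_1$ and to $2h-1$. For all but a $(Q+1)2^{-q}$ fraction of $w$, every answer is legal and \eqref{eq:success} fails. Averaging over the coins gives $(Q+1)2^{-q}\ge2/3$. Since $q\ge10$, it follows that $Q\ge2^{q-1}$.
\end{proofof}

\section{Conclusions and Future Directions}\label{sec:concl}

For binary decisions, protecting every individual against almost all of the population is no harder, up to polynomial factors, than agnostic learning. Three questions remain.

\paragraph{Access to the metric.} Our predictors measure distances from each new individual to a stored sample. It would be useful to know how much of the guarantee survives when these distances are replaced by a few noisy human comparisons.

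\paragraph{Comparisons with one's own neighbors.} When a person's neighborhood has mass below $\alpha$, universal fairness says little about how she compares with those neighbors. Can one efficiently protect each $x$ relative to a reference distribution that depends on $x$?

\paragraph{Logistic predictors at constant error.} Theorem \ref{thm:sq} does not exclude time and sample complexity $\exp(L^{1-\Omega(1)})$ when the excess error is a fixed constant. By Theorem \ref{thm:main}, this is now a question about agnostic learning alone.

\begin{thebibliography}{GHKRW23}
\small
\bibitem[APS26]{APS26} J. Alman, S. Patel and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM}, 1989.
\bibitem[BJW20]{BJW20} Y. Bechavod, C. Jung and Z. S. Wu. Metric-free individual fairness in online learning. {\em NeurIPS}, 2020.
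\bibitem[BM02]{BM02} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. {\em JMLR}, 2002.
\bibitem[DHPRZ12]{DHPRZ12} C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. {\em ITCS}, 2012.
\bibitem[DKM19]{DKM19} I. Diakonikolas, D. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. {\em NeurIPS}, 2019.
\bibitem[FPV18]{FPV18} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. {\em SIAM J. Comput.}, 2018.
\bibitem[GCPB16]{GCPB16} A. Genevay, M. Cuturi, G. Peyr\'e and F. Bach. Stochastic optimization for large-scale optimal transport. {\em NIPS}, 2016.
\bibitem[GHKRW23]{GHKRW23} P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. {\em ITCS}, 2023.
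\bibitem[GK21]{GK21} S. Gupta and V. Kamble. Individual fairness in hindsight. {\em JMLR}, 2021.
\bibitem[HKLM22]{HKLM22} M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. {\em COLT}, 2022.
\bibitem[HKRR18]{HKRR18} \'U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. {\em ICML}, 2018.
\bibitem[HLRY23]{HLRY23} L. Hu, I. Livni-Navon, O. Reingold and C. Yang. Omnipredictors for constrained optimization. {\em ICML}, 2023.
\bibitem[Ilv20]{Ilv20} C. Ilvento. Metric learning for individual fairness. {\em FORC}, 2020.
\bibitem[JKN+21]{JKN21} C. Jung, M. Kearns, S. Neel, A. Roth, L. Stapleton and Z. S. Wu. An algorithmic framework for fairness elicitation. {\em FORC}, 2021.
\bibitem[JR13]{JR13} M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. {\em SIAM J. Comput.}, 2013.
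\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. {\em J. ACM}, 1998.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. {\em SIAM J. Comput.}, 2008.
\bibitem[KRR18]{KRR18} M. Kim, O. Reingold and G. Rothblum. Fairness through computationally-bounded awareness. {\em NeurIPS}, 2018.
\bibitem[McS34]{McS34} E. McShane. Extension of range of functions. {\em Bull. AMS}, 1934.
\bibitem[OD14]{OD14} R. O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[PMSY21]{PMSY21} F. Petersen, D. Mukherjee, Y. Sun and M. Yurochkin. Post-processing for individual fairness. {\em NeurIPS}, 2021.
\bibitem[RY18]{RY18} G. Rothblum and G. Yona. Probably approximately metric-fair learning. {\em ICML}, 2018. arXiv:1803.03242.
\bibitem[SSS11]{SSS11} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. {\em SIAM J. Comput.}, 2011.
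\bibitem[Tre13]{Tre13} L. N. Trefethen. {\em Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[TTV09]{TTV09} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. {\em CCC}, 2009.
\bibitem[Zin03]{Zin03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. {\em ICML}, 2003.
\end{thebibliography}

\end{document}
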